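# Alignment at the Optimal Noise Floor: Helping Optimize Convex Objectives from Imperfect Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A helper that cannot observe its partner's cost can still reduce it, by committing to affine policies and watching the responses. We determine how well this can be done when the responses are imperfect. The partner controls $d_1$ coordinates, the helper controls $d_2$, and $d=d_1+d_2$. We assume that the cost is convex, with crude growth bounds given by a known scale $\Lambda$, and that the response to every affine policy is optimal up to an expected error $\delta\in[1/\Lambda,\Lambda]$. We construct a helper that uses $\mathrm{poly}(d,\log\Lambda)$ interactions and returns a joint action with expected suboptimality $\widetilde O(d\,d_2/d_1)\,\delta$. It needs neither smoothness nor a Polyak-Łojasiewicz inequality, and no condition number multiplies $\delta$. For sufficiently large $\Lambda$, we prove that no helper using polynomially many interactions improves this worst-case error by more than logarithmic factors. The main tools are an entropy inequality for Gaussian points in convex sets and a randomized ellipsoid update that accepts unusually shallow cuts.

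## 1 INTRODUCTION

Assistive systems often act for a partner whose objective they cannot measure. An exoskeleton does not feel its wearer's effort, and a software module may have no access to the loss of the module it supports. What these systems can observe is how the partner adapts.

Building on Chasnov et al. (2025) and Isa et al. (2025), Isa et al. (2026) showed that this feedback is enough. Their helper commits to an affine policy, the partner (Agent 1) optimizes along the graph of that policy, and the next policy passes through the resulting joint action. For a $\beta$-smooth cost with Polyak-Łojasiewicz (PŁ) constant $\mu_{\rm PL}$, the pair converges linearly to a noise floor. If Agent 1's own steady-state error is $\delta$, the floor in their guarantee is at least
$$\frac{\beta}{\mu_{\rm PL}}\cdot\frac d{d_1}\cdot\delta .$$
A small imperfection is therefore multiplied by the condition number of a cost that the helper cannot see, and nonsmooth costs are not covered. Isa et al. identify control of this error as a central design question, and they study how the gain and the epoch length affect it.

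Related work in derivative-free optimization does not settle the question. Random Pursuit tolerates approximate line searches, but its guarantees require smoothness (Stich et al., 2013). Comparison methods assume that two nearby points can be ranked correctly, or at least better than by chance (Karabag et al., 2021; Scheinberg and Xiong, 2026; Richtárik and Mahran, 2026). A partner who ignores cost differences below $\delta$ need not provide such a ranking. The closest results concern *cost values* with adversarial error $\delta$. There, polynomially many queries give suboptimality $O(d\delta)$ on convex costs (Belloni et al., 2015), which is optimal up to logarithms at high accuracy (Risteski and Li, 2016). Those algorithms use numerical values, which our helper never receives.

This leaves the following question: *over all helper strategies with polynomially many interactions, by what factor must the partner's error be amplified?* For convex costs the answer is $d\,d_2/d_1$, up to logarithms.

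**Contributions.**

- **Algorithm: a noise floor with no condition number.** For convex costs of known crude scale and responses that are $\delta$-accurate on every affine policy, we reach error $\widetilde O(d\,d_2/d_1)\delta$ in polynomially many epochs (Theorem 1). The errors may be biased, history-dependent and heavy-tailed, and $\delta$ need not be known.
- **Theory: a matching lower bound.** When the scale is large enough, every helper using $K$ epochs has worst-case error $\Omega(d\,d_2\delta/(d_1\log^2K))$ (Theorem 2).
- **Design: exploration is necessary.** A helper whose policies always pass through the convex hull of past joint actions cannot attain our guarantee (Proposition 1).

To our knowledge, the optimal amplification was previously unknown even for $d_1=1$, where the problem is convex minimization by approximate line search.

## 2 PRELIMINARIES

Agent 1 chooses $x\in\mathbb R^{d_1}$ and the helper chooses $u\in\mathbb R^{d_2}$, with $d_1,d_2\ge1$. The cost of $z=(x,u)$ is $f(z)$. We write $\mathbb B(R)$ for the closed Euclidean ball of radius $R$ about the origin, and $\zeta$ for a standard Gaussian vector. The letters $c$ and $C$ in theorem statements denote positive absolute constants.

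**Assumption 1. (Convexity and scale).** The cost $f$ is convex with minimum $f^*$, and the helper knows $\Lambda\ge4$ such that
$$\|z\|/\Lambda-1\;\le\; f(z)-f^*\;\le\;\Lambda(1+\|z\|)^2\qquad\text{for all }z.$$

Some $\Lambda$ exists for every convex cost with a nonempty bounded set of minimizers and at most quadratic growth. Our upper bounds depend on $\Lambda$ only through $\log\Lambda$.

In epoch $k$, the helper announces an affine policy $\pi_k(x)=u_k^0+L_kx$ with graph $W_k\subset\mathbb R^d$. It then observes a response $z_k\in W_k$ and nothing else. After $K$ epochs it recommends a joint action $\hat z$. The helper may randomize and uses exact real arithmetic. Let $\mathcal F_{k,0}$ be the history up to and including the announcement of $\pi_k$.

**Assumption 2. ($\delta$-accurate responses).** There is $\delta\in[1/\Lambda,\Lambda]$ such that, whichever policies are announced,
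$$\mathbb E\Big[f(z_k)-\min_{W_k}f\;\Big|\;\mathcal F_{k,0}\Big]\le\delta\qquad\text{for all }k.$$

The inner-loop contraction of Isa et al. (2026, Assumption 3) implies this condition if its rate is at most $q<1$ and its floor is at most $\delta/2$ for every policy. It suffices to run $(1-q)^{-1}\log(2g_0/\delta)$ inner steps, where $g_0\ge\delta$ bounds the initial gap. The condition also holds for the time-averaged action of a learner whose expected average regret against each fixed policy is at most $\delta$.

### 2.1 ALGORITHM

We describe the method for $d_1\le d_2$. Appendix B.1 reduces the other case to this one. Let $\ell$ be the smallest power of two that is at least $C_0\log(d\log\Lambda)$, where $C_0$ is a large absolute constant. Set
$$m=4\ell,\qquad M=2\sqrt\ell,\qquad\sigma=\frac1{1000\,d\,\ell^{3/2}},\qquad\mu=\frac1{120\,dM^2},$$
$$N=1+\Big\lceil\frac{80d}\mu\log\big(2\sqrt d\,\Lambda^6\big)\Big\rceil .$$

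**Algorithm 1** Ellipsoidal affine-response method

Start a candidate list containing the origin. Perform $\lceil2\log_2\Lambda\rceil$ runs. Each run starts from the ellipsoid $\mathcal E=\mathbb B(2\Lambda)$ and repeats the following stage $N$ times.

1. Change coordinates so that $\mathcal E=\mathbb B(1)$.
2. For $i=1,\dots,1000\ell$, draw $\xi_i\sim\mathcal N(0,I)$, add the *probe* $y_i=\sigma\xi_i$ to the list, and compute $a_i=\mathrm{CUT}(y_i)$.
3. If $a_i^\top y_i\ge\sigma/10$ for some $i$, take one such triple $(a,\xi,y)$ and replace $\mathcal E$ by
$$\mathcal E^+=\big\{z:\ \|z\|^2+\mu\,(M+\xi^\top z)(a^\top z-22\ell\,a^\top y)\le1\big\}.\tag{1}$$
4. Otherwise let $\bar a$ be the average of the $a_i$. Replace $\mathcal E$ by the minimum-volume ellipsoid containing $\mathcal E\cap\{\bar a^\top z\le0\}$.

Finally, hold a knockout tournament on the list and return the winner. In each match, the helper offers a policy through both entrants, and the response advances.

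The routine CUT is defined in Appendix B.2.2. It asks Agent 1 to improve on the probe within a sequence of halfspaces, chosen so that the resulting displacements cancel. Cancellation proves that most of these halfspaces offered little improvement. Their normals are then merged into one vector.

## 3 THEORETICAL GUARANTEES

**Intuition.** Suppose that a probe has gap $\epsilon$. Moving a fraction $t$ of the way to the optimum gains about $t\epsilon$. A random $d_1$-dimensional subspace contains this move up to a Gaussian error of size $t/\sqrt{d_1}$ per coordinate. Near a kink, that error could erase the gain. At a Gaussian probe of scale $\sigma$, however, an error of size $\sigma\sqrt t$ can be absorbed by also contracting a fraction $t$ toward the center. This permits $t\approx d_1\sigma^2$. The update (1) works with $\sigma\approx1/d$, so Agent 1 must reveal the improvement once $\epsilon\gg d^2\delta/d_1$.

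### 3.1 ATTAINING THE NOISE FLOOR

Our first lemma takes the place of smoothness. Call $v$ a *deep point* of a set $\mathcal C$, with parameters $(\tau,\ell)$, if
$$\mathbb P\big(v+\tau\zeta\in\mathcal C,\ a^\top\zeta\ge0\big)\ge\tfrac14e^{-2\ell}\qquad\text{for every unit vector }a.$$

**Lemma 1. (Gaussian points are nearly deep).** Let $\mathcal C\subset\mathbb R^d$ be closed and convex. Let $\sigma,\ell>0$, $0<\theta\le1/d$ and $\tau=\sigma\sqrt\theta$, and draw $y\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-e^{1-\ell}$, either $y\notin\mathcal C$ or $\mathcal C$ has a deep point within distance $\ell\theta\sigma$ of $(1-\theta)y$.

The required displacement is proportional to $\theta$, although the noise it accommodates is proportional to $\sqrt\theta$.

By repeating policies, the helper can minimize over any $d_1$-dimensional affine subspace to error $7\delta$ with high probability (Lemma 4). The next statement treats that accuracy as certain.

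**Lemma 2. (One-probe cut).** Let $d_1\le d_2$, let Assumption 1 hold, and let $\delta\in[1/\Lambda,\Lambda]$. Suppose that every subspace minimization has error at most $7\delta$. There is $\epsilon=O(\ell^7d^2\delta/d_1)$ with the following property. In any stage, put $\mathcal Z=\{z\in\mathcal E:f(z)\le f^*+\epsilon/2\}$. For a fresh probe $y$, the vector $a=\mathrm{CUT}(y)$ has $\|a\|\le1$, and conditionally on the past:

a. With probability at least $1-e^{-\ell/2}$, either $f(y)\le f^*+\epsilon$, or $a^\top z\le2a^\top y+2\ell\sigma$ for all $z\in\mathcal Z$.

b. With probability at least $1/20$, either $f(y)\le f^*+\epsilon$, or $a^\top y\ge\sigma/10$, or $a^\top z\le-300\ell\sigma$ for all $z\in\mathcal Z$.

The cut in part (a) can miss the center by about $1/\sqrt d$, up to logarithms. The classical ellipsoid method tolerates only $1/d$ (Grötschel et al., 1988). We bridge this gap by multiplying the cut by the inequality $M+\xi^\top z\ge0$, which holds with high probability at any fixed point of $\mathcal E$.

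**Lemma 3. (Volume reduction).** If $\|a\|\le1$, $\|\xi\|\le M\sqrt d$, $y=\sigma\xi$ and $a^\top\xi\ge1/10$, then (1) is an ellipsoid of volume at most $e^{-\mu/80}\operatorname{vol}\mathbb B(1)$. Its center lies in $\mathbb B(1)$ and its semi-axes lie in $[1/2,2]$.

Together, these lemmas give the main result.

**Theorem 1. (Noise floor for convex costs).** For all $d_1,d_2\ge1$ and $\Lambda\ge4$, there is a helper that uses at most $(d\log\Lambda)^C$ epochs and, under Assumptions 1 and 2, satisfies
$$\mathbb E[f(\hat z)-f^*]\le C\,\frac{d\,d_2}{d_1}\,\log^7(d\log\Lambda)\;\delta .$$
The helper depends only on $d_1$, $d_2$ and $\Lambda$.

**Corollary 1. (Exact best responses).** Under Assumption 1, if Agent 1 best-responds exactly, then expected error $\varepsilon\in(0,1)$ is attainable in $\mathrm{poly}(d,\log(\Lambda/\varepsilon))$ epochs.

This follows by increasing $\Lambda$ to a fixed power of $d\Lambda/\varepsilon$ and taking $\delta$ to be its reciprocal.

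### 3.2 LIMITS ON EVERY HELPER

**Theorem 2. (Matching lower bound).** Let $d_1,d_2\ge1$, $K\ge2$, $\delta>0$ and $\Lambda\ge Cd^3\max\{\delta,1/\delta\}$. For every randomized helper using at most $K$ epochs, some cost and agent satisfying Assumptions 1 and 2 give
$$\mathbb E[f(\hat z)-f^*]\ge c\,\frac{d\,d_2}{d_1\log^2K}\;\delta .$$

For $\Lambda$ in this range and every sufficiently large polynomial budget, the minimax noise floor is therefore $\widetilde\Theta(d\,d_2/d_1)\,\delta$. Here the tilde hides powers of $\log(d\log\Lambda)$.

| Agent 1's share of the coordinates | Optimal noise floor |
|---|---|
| $d_1=1$ | $\widetilde\Theta(d^2)\,\delta$ |
| $d_1\le d_2$ | $\widetilde\Theta(d^2/d_1)\,\delta$ |
| $d_1\ge d_2$ | $\widetilde\Theta(d_2)\,\delta$ |

**The role of exploration.** Call a helper *anchored* if each of its graphs meets the convex hull of the origin and the earlier responses, and its recommendation lies in the final hull. Both algorithms of Isa et al. (2026) are anchored when started at the origin.

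**Proposition 1. (Anchored helpers).** Let $\delta\in[1/\Lambda,\Lambda]$ and $2\le K\le\Lambda/\sqrt{2d}$. For every anchored helper using at most $K$ epochs, some instance satisfying Assumptions 1 and 2 gives
$$\mathbb E[f(\hat z)-f^*]\ge\frac1{2K}\sqrt{\frac{\Lambda\delta}{2d}}.$$

For fixed $d$ and $\delta$, an anchored helper thus needs a number of epochs exponential in $\log\Lambda$ to match Theorem 1.

## 4 DISCUSSION

The results allow action feedback to be compared with cost feedback. Values of the joint cost with adversarial error $\delta$ give a floor of $\widetilde\Theta(d)\delta$ at high accuracy. Responses with the same error change this by the factor $d_2/d_1$. When the two agents control similar numbers of coordinates, hiding the cost changes the attainable accuracy only by logarithmic factors.

The guarantee has four main limitations.

- It requires convexity, so it does not cover nonconvex PŁ costs.
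- Agent 1 must be accurate for policies of arbitrary gain, which a learner with a fixed step size need not be. Large gains cannot be avoided in general. If $f(x,u)=(\bar L+1)|x|+|u-u^*|$, every policy with gain at most $\bar L$ receives the best response $x=0$, whatever $u^*$ is.
- It concerns the final recommendation. Individual probes may be costly.
- The polynomial has high degree and the constants are large. We report no experiments and do not propose the method as a practical controller.

The agent in Theorem 2 makes systematic errors. More restrictive error models may allow a lower floor.

## 5 CONCLUSION

For convex costs of known crude scale and uniformly $\delta$-accurate responses, we determined the best noise floor attainable with polynomially many affine policies, up to logarithms. It is $(d\,d_2/d_1)\,\delta$. In this setting, the condition number can be removed from the floor by a suitable helper, and the remaining factor depends only on how control is divided between the agents.

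## A ORGANIZATION OF APPENDIX

- **Appendix B.1** fixes the parameters and reduces to $d_1\le d_2$.
- **Appendices B.2.1–B.2.4** define CUT and prove the upper bound.
- **Appendices B.2.5–B.2.6** prove the lower bounds.

Besides standard probability and entropy inequalities, we use two published results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- For $d\ge2$, the minimum-volume ellipsoid containing a half of $\mathbb B(1)$ has volume ratio at most $e^{-1/(2d+2)}$. Its center lies in $\mathbb B(1)$ and its semi-axes lie in $[1/2,2]$ (Grötschel et al., 1988).

Several ideas have earlier sources. Obtaining a cut at a randomly perturbed point appears in Lee et al. (2018). Multiplying valid linear inequalities goes back to Sherali and Adams (1990). The probe scale $1/d$ was suggested by the extremal property of the simplex in Barthe (1998). Other credits are given where the ideas are used.

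## B EXTENDED PROOFS

### B.1 PRELIMINARIES

By convexity and Assumption 1,
$$f\text{ is }\Lambda(R+2)^2\text{-Lipschitz on }\mathbb B(R).\tag{2}$$

**Reduction to $d_1\le d_2$.** If $d_1>d_2$, split $x=(x',x'')$ with $x'\in\mathbb R^{d_2}$. The function $F(x',u)=\min_{x''}f(x',x'',u)$ satisfies Assumption 1 on $\mathbb R^{2d_2}$, with the same $\Lambda$ and the same minimum. For policies that ignore $x''$, the projected responses satisfy Assumption 2 for $F$.

Run the method on $F$ to obtain $(\hat x',\hat u)$. Then offer the constant policy $\hat u$ and recommend the response, which adds at most $\delta$ to the expected error. It therefore suffices to prove the bound $O(\ell^7d^2\delta/d_1)$ when $d_1\le d_2$. Indeed, $d^2/d_1\le2d\,d_2/d_1$ in that case, and the reduced problem has $(2d_2)^2/d_2\le4d\,d_2/d_1$.

**Parameters.** Set
$$\theta=\frac{d_1\sigma^2}{256(2m-1)^2},\qquad\tau=\sigma\sqrt\theta,\qquad t=(2m-1)\theta,\qquad r=2t,\qquad\eta=\ell\theta\sigma .$$
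Then $r=\tau\sqrt{d_1}/8$, $d\theta\le1$ and $400\ell t\le1$. The analysis also uses
$$\Delta=160\,\ell\delta,\qquad\epsilon=32m^2\Delta/t=O(\ell^7d^2\delta/d_1).$$

**Coordinates.** By Lemma 3 and the half-ball update, every ellipsoid in a run has the form $z^0+T\mathbb B(1)$, with $\|z^0\|,\|T\|\le2^{N+1}\Lambda$ and $\|T^{-1}\|\le2^N$. In the coordinates of any stage, $f$ therefore satisfies Assumption 1 with
$$\bar\Lambda=(2^{N+2}\Lambda)^3,\qquad\log\bar\Lambda=O(N).$$

Call a quantity *moderate* if it is bounded by a fixed power of $d\,\ell\log\Lambda$. For example, $N$, $\epsilon/\Delta$ and $r/\eta$ are moderate. We choose $C_0$ so that $\ell$ is large and each of the finitely many moderate quantities below is at most $e^{\ell/8}$.

### B.2 PROOFS OF THE MAIN RESULTS

#### B.2.1 Lemma 1 (Gaussian points are nearly deep)

*Proof.* We may assume that $\mathcal C$ has positive volume. Define
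$$\Phi(v)=-\log\mathbb P(v+\tau\zeta\in\mathcal C),\qquad I(v)=\sup_b\Big\{\Phi(v+b)-\frac{\|b\|^2}{2\tau^2}\Big\},$$
$$\Psi(v)=\inf_{v'}\Big\{I(v')+\frac\sigma{\tau^2}\|v-v'\|\Big\}.$$
By Prékopa's theorem, $\Phi$ is convex. Hence $I$ and $\Psi$ are convex, and all three functions are nonnegative.

Let $P$ be a probability measure on $\mathcal C$ with mean $v$ and finite second moment. For every $b$,
$$\Phi(v+b)\le\mathrm{KL}\big(P\,\|\,\mathcal N(v+b,\tau^2I)\big)=\mathrm{KL}\big(P\,\|\,\mathcal N(v,\tau^2I)\big)+\frac{\|b\|^2}{2\tau^2}.$$
Consequently,
$$\Psi(v)\le I(v)\le\mathrm{KL}\big(P\,\|\,\mathcal N(v,\tau^2I)\big).\tag{3}$$
In particular, $\Psi$ is finite and $\sigma/\tau^2$-Lipschitz.

**Step 1 (Tail bound for $\Psi$).** Let $\alpha$ be the probability that $y\in\mathcal C$ and $\Psi((1-\theta)y)\ge\ell$. Suppose $\alpha>0$, and let $Y$ have the law of $y$ conditioned on this event. With $\zeta$ independent of $Y$, put
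$$b=\tau^2\nabla\Psi((1-\theta)Y),\qquad X=Y+b+\tau\zeta,\qquad\bar Y=\mathbb E[Y\mid X].$$
The gradient exists almost surely, and $\|b\|\le\sigma$.

Write $h$ for differential entropy. Apply (3) to the conditional law of $Y$ given $X$, and use $h(Y\mid X)=h(Y)+h(\tau\zeta)-h(X)$. This gives
$$\mathbb E\Psi(\bar Y)\le h(X)-h(Y)+\frac{\mathbb E\|Y-\bar Y\|^2-d\tau^2}{2\tau^2}.\tag{4}$$
The conditional mean of $Y+b$ predicts it at least as well as $X$ does, so
$$d\tau^2\ge\mathbb E\big\|Y-\bar Y+b-\mathbb E[b\mid X]\big\|^2\ge\mathbb E\|Y-\bar Y\|^2+2\,\mathbb E\,b^\top(Y-\bar Y).\tag{5}$$

Next, bound $h(X)$ by its cross-entropy against $\mathcal N(0,\sigma^2I)$, and compute $h(Y)$ from its density:
$$h(X)-h(Y)\le\log\frac1\alpha+\frac{\mathbb E\|X\|^2-\mathbb E\|Y\|^2}{2\sigma^2}\le\log\frac1\alpha+\frac{\mathbb E\,b^\top Y}{\sigma^2}+\frac{1+d\theta}2 .\tag{6}$$
Finally, convexity of $\Psi$ and $\theta=\tau^2/\sigma^2$ give
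$$\ell\le\Psi((1-\theta)Y)\le\Psi(\bar Y)+\frac{b^\top(Y-\bar Y)}{\tau^2}-\frac{b^\top Y}{\sigma^2}.$$
Take expectations and substitute (4)–(6). Both terms involving $b$ cancel, leaving $\ell\le\log(1/\alpha)+1$. Thus $\alpha\le e^{1-\ell}$.

If $\Psi((1-\theta)y)<\ell$, some $v$ within distance $\ell\tau^2/\sigma=\ell\theta\sigma$ of $(1-\theta)y$ has $I(v)\le\ell$.

**Step 2 (Such a point is deep).** This step is a form of the known relation between the Cramér transform and halfspace depth (Brazitikos and Chasapis, 2024). Fix a unit vector $a$. Taking $b=\lambda\tau a$ in the definition of $I$ and changing Gaussian measure gives
$$\mathbb E\big[e^{\lambda a^\top\zeta}\,\mathbf 1\{v+\tau\zeta\in\mathcal C\}\big]\ge e^{-\ell}\qquad\text{for all }\lambda\ge0.\tag{7}$$
The function $S(s)=\mathbb P(v+\tau\zeta\in\mathcal C,\ a^\top\zeta\ge s)$ is continuous, nonincreasing and log-concave. Letting $\lambda\to\infty$ in (7) shows that $S(0)>0$. Hence there is $\lambda\ge0$ with $S(s)\le S(0)e^{-2\lambda s}$ for all $s$.

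If $\lambda=0$, then $S(0)=S(-\infty)\ge e^{-\ell}$. Otherwise, (7) gives
$$e^{-\ell}\le\int_{\mathbb R}\lambda e^{\lambda s}\min\{1,S(0)e^{-2\lambda s}\}\,ds=2\sqrt{S(0)}.\qquad\square$$

#### B.2.2 Lemma 2 (One-probe cut)

We first establish three tools. The first uses a weighted Radon partition to suppress outliers, in the spirit of Clarkson et al. (1996).

**Lemma 4. (Reliable subspace minimization).** Under Assumptions 1 and 2, let $W$ be any $d_1$-dimensional affine subspace and let $n'\ge1$ be an integer. In $4(d+1)n'$ epochs, the helper finds $z\in W$ such that $f(z)\le\min_Wf+7\delta$ with conditional probability at least $1-1/n'$.

*Proof.* Work in the original coordinates, and suppose first that $W$ is the graph of a policy. Offer it $n=4(d+1)$ times, obtaining responses $z_i$ with errors $e_i=f(z_i)-\min_Wf\ge0$. Choose a vertex $\omega$ of the polytope
$$\Big\{\omega\in[-1,1]^n:\ \sum_i\omega_i=0,\ \sum_i\omega_iz_i=0\Big\}.$$
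At most $d+1$ of its coordinates lie in $(-1,1)$. Its positive and negative parts therefore have equal sums, each at least $3n/8$, and they define the same weighted average of the $z_i$.

One of the two parts gives weight zero to a largest error. By convexity, the error $X$ of the common average satisfies
$$X\le\frac8{3n}\Big(\sum_ie_i-\max_ie_i\Big).$$
Moreover,
$$\Big(\sum_ie_i-\max_ie_i\Big)^2\le\Big(\sum_ie_i\Big)^2-\sum_ie_i^2=2\sum_{i<j}e_ie_j .$$
Assumption 2 gives $\mathbb E e_ie_j\le\delta^2$ for $i<j$. Hence $\mathbb EX^2\le9\delta^2$, conditionally on the past.

Average the outputs of $n'$ such batches. Each batch error has conditional mean at most $3\delta$, and the average of the centered errors has variance at most $9\delta^2/n'$. By Chebyshev's inequality, the final error exceeds $6\delta$ with probability at most $1/n'$.

Now let $W$ be arbitrary. Assumption 1 gives a known radius $R$, depending only on $\Lambda$ and $\operatorname{dist}(0,W)$, that bounds every $6\delta$-optimal point of $OW$ for every rotation $O$. Choose $O$ so that $OW$ is a graph and, using (2), so close to the identity that $|f(Oz)-f(z)|\le1/(2\Lambda)$ on $\mathbb B(R)$. Apply the procedure to $OW$ and rotate the result back. This adds at most $1/\Lambda\le\delta$. $\square$

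**Lemma 5. (Random subspaces reach Gaussian targets).** Let $V\in\mathbb R^{d\times d_1}$ have independent standard Gaussian entries. Let $\mathcal U$ be closed, and let $\tau'>0$ and $\|v\|\le\tau'\sqrt{d_1}/4$. If $\mathbb P(v+\tau'\zeta\in\mathcal U)\ge p>0$, then $\operatorname{range}(V)$ meets $\mathcal U$ with probability at least $p^3/128$.

*Proof.* Rescale and rotate so that $\tau'=1$ and $v$ lies on the first axis. If $d_1=1$, a change of measure and Cauchy–Schwarz give $p^2\le e^{\|v\|^2}\mathbb P(\zeta\in\mathcal U)$, which suffices.

Let $d_1\ge2$. Since $\mathbb P(|\zeta_1|>\sqrt{2\log(4/p)})\le p/2$, there is a number $s$ with
$$s^2\le d_1/8+4\log(4/p),\qquad\mathbb P\big((s,\zeta_2,\dots,\zeta_d)\in\mathcal U\big)\ge p/2 .$$
Let $g$ be the first row of $V$. Then
$$\mathbb P(\|g\|\ge|s|)\ge\mathbb P\big(\chi^2_{d_1-2}\ge d_1/8-1\big)\,\mathbb P\big(\chi_2^2\ge1+4\log(4/p)\big)\ge\frac12\cdot\frac{e^{-1/2}p^2}{16}.$$
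The bound on the first factor is trivial for $d_1\le8$ and follows from Chebyshev's inequality otherwise.

On this event, choose a unit vector $\omega$, depending only on $g$, with $g^\top\omega=s$. Given $g$, the vector $V\omega$ has the law of $(s,\zeta_2,\dots,\zeta_d)$. Multiplying the two probabilities proves the claim. $\square$

The third tool is Blackwell's (1956) approachability argument, implemented by the ellipsoid method as in Papadimitriou and Roughgarden (2008).

**Lemma 6. (From halfspaces to convex sets).** Let $D\subset\mathbb B(1)$ be nonempty, compact and convex, and let $R\ge2$ and $0<\varsigma<1$. Suppose that for any unit vector $a$, a procedure returns a point of norm at most $R$ in
$$H_a=\Big\{s:\ a^\top s\ge\min_{q\in D}a^\top q\Big\}.$$
With $O(d^2\log(R/\varsigma))$ calls, one can find a convex combination of the returned points within distance $\varsigma$ of $D$.

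*Proof.* Run the central-cut ellipsoid method from $\mathbb B(1)$. At the center $b_i$, call the procedure with $a_i=b_i/\|b_i\|$, or with any unit vector if $b_i=0$. Let $s_i$ be the result, let $q_i$ minimize $a_i^\top q$ over $D$, and put $g_i=s_i-q_i$.

Stop if the convex hull of the $g_i$ comes within $\varsigma$ of zero. The corresponding weights then prove the claim. Otherwise retain $\{b:(b-b_i)^\top g_i\le0\}$. This set contains $\{b:b^\top g_i\le0\}$, because $b_i^\top g_i\ge0$.

As long as the method has not stopped, some unit vector $b$ has $b^\top g_i\le-\varsigma$ for every $i$ so far. The ball of radius $\varsigma/(2R+2)$ about $b/2$ has then survived every cut. Comparing volumes bounds the number of calls. $\square$

**Definition of CUT.** If $\|y\|>M\sigma\sqrt d$, return $a=0$. Otherwise $\|y\|\le1/(500\ell)$. We work with displacements from $y$ and write
$$\psi(s)=f(y+s)-f(y).$$
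The routine has five components.

*(i) Minimizing within a halfspace.* Let $W$ be a $d_1$-dimensional affine subspace that meets a closed halfspace $H$. Minimize over $W$, and return the answer if it lies in $H$. Otherwise minimize over a $d_1$-dimensional affine subspace $W'$ with $W\cap\partial H\subset W'\subset\partial H$.

In the second case, the segment from the first answer to a minimizer over $W\cap H$ crosses $\partial H$ at value at most $\min_{W\cap H}\psi+7\delta$. In both cases, the output lies in $H$ and has value at most $\min_{W\cap H}\psi+14\delta$.

*(ii) SEARCH$(H)$, for a halfspace $H$ that meets $\mathbb B(r)$.* Draw $n=\lceil e^{7\ell}\rceil$ fresh subspaces $S_i$ as in Lemma 5, and apply (i) to each. Add the minimum-norm point $s^0$ of $H$ to the outputs. Hold a knockout tournament in which each match applies (i) to an affine subspace through both entrants. Since $14\delta(1+\lceil\log_2(n+1)\rceil)\le\Delta$, the winner $s\in H$ satisfies
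$$\psi(s)\le\min\Big\{\psi(s^0),\ \min_i\min_{S_i\cap H}\psi\Big\}+\Delta .\tag{8}$$
In particular, $f(y+s)-f^*\le4\bar\Lambda+\Delta$, and so $\|s\|\le\bar\Lambda^3$.

*(iii) SOLVE$(D)$, for a nonempty compact convex $D\subset\mathbb B(r)$.* Apply Lemma 6 to SEARCH with $R=\bar\Lambda^3$ and $\varsigma=\bar\Lambda^{-3}$. Project the resulting convex combination onto $D$. By (2), the projection changes $\psi$ by at most $\Delta$.

*(iv) MERGE$_j(a,a')$, for $a,a'\in\mathbb B(1)$ and $2\le j\le1+\log_2m$.* For every integer $i\ge0$, define
$$\phi_i(a,s)=a^\top s-(2^i-1)(\theta\,a^\top y+2\eta).$$
For $\lambda\in[0,1]$, put $a_\lambda=(1-\lambda)a+\lambda a'$ and
$$D_\lambda=\{s\in\mathbb B(r):\phi_{j-1}(a_\lambda,s)\ge\eta/4\},\qquad\chi(s)=\phi_{j-1}(a',s)-\phi_{j-1}(a,s).$$
The function $\chi$ is affine, and $|\chi|\le3r$ on $\mathbb B(r)$.

To *evaluate* $\lambda$, compute $s_\lambda=\mathrm{SOLVE}(D_\lambda)$. If $D_\lambda$ is empty, stop and return $a_\lambda$ instead. First evaluate $0$ and $1$. Return $a$ if $\chi(s_0)\ge0$, and otherwise return $a'$ if $\chi(s_1)\le0$. In the remaining case, bisect until two evaluated points satisfy
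$$0<\lambda'-\lambda\le\frac\eta{12r},\qquad\chi(s_\lambda)<0\le\chi(s_{\lambda'}),$$
and return $a_\lambda$.

*(v) The output.* Run SOLVE$(\{0\})$. This produces unit vectors $a^{(i)}$, points $s^{(i)}=\mathrm{SEARCH}(\{s:s^\top a^{(i)}\ge0\})$ and convex weights $w_i$, with $\|\sum_iw_is^{(i)}\|\le\varsigma$. Draw $m$ *leaves* independently from the $a^{(i)}$ with probabilities $w_i$. Combine them in a binary tree, using MERGE$_j$ at the successive levels $j=2,\dots,1+\log_2m$. Return the root, which is a convex combination of the leaves.

The number of SEARCH calls in CUT is moderate.

*Proof of Lemma 2.* The output always has norm at most one, and $a=0$ satisfies (a). In Steps 1–4, consider a probe with $\|y\|\le M\sigma\sqrt d$ and $g:=f(y)-f^*>\epsilon$. Put $\Delta_y=\Delta g/\epsilon\ge\Delta$.

**Step 1 (The search guarantee).** Consider the sublevel sets of $f$ at the heights $f^*+\epsilon(1+\Delta/\epsilon)^i$, for $i\ge0$. Since $g\le4\bar\Lambda$, a moderate number of them, fixed before $y$ is drawn, covers all the probes under consideration. Apply Lemma 1 to each, and let $\mathcal C$ be the smallest one containing $y$. Except on an event of probability at most $e^{\ell/8}e^{1-\ell}$, the set $\mathcal C$ has a deep point $y+c$ with
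$$\|c+\theta y\|\le\eta .\tag{9}$$
In particular, $\|c\|\le r$. Also, $f\le f(y)+\Delta_y$ on $\mathcal C$.

For a call SEARCH$(H)$, let $v$ minimize $\psi$ over $\{v\in\mathbb B(r):(v+c)/2\in H\}$, if this set is nonempty. Put
$$\mathcal U=H\cap\{(v+s)/2:\ y+s\in\mathcal C\}.$$
On $\mathcal U$ we have $\psi\le(\psi(v)+\Delta_y)/2$. Applying deepness to the inward normal of $H$ gives
$$\mathbb P\big((v+c)/2+(\tau/2)\zeta\in\mathcal U\big)\ge e^{-2\ell}/4 .$$
Since $\|(v+c)/2\|\le r=(\tau/2)\sqrt{d_1}/4$, Lemma 5 applies. All $n$ subspaces miss $\mathcal U$ with probability at most $\exp(-e^\ell/8192)$.

Call these the *exceptional events*. Summed over all calls, and including the failure of (9), their probability is at most $\frac12e^{-\ell/2}$. Outside them, (8) and convexity show that every output $s$ of SEARCH$(D)$ or SOLVE$(D)$ satisfies
$$\psi(s)\le\tfrac12\psi(v)+3\Delta_y\qquad\text{whenever }v\in\mathbb B(r)\text{ and }(v+c)/2\in D.\tag{10}$$

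**Step 2 (Most leaves are unrefuted).** Put $G_j=(8m\,2^j-6)\Delta_y$, so that $G_j/2-3\Delta_y=G_{j-1}$. Say that $v\in\mathbb B(r)$ *$j$-refutes* $a\in\mathbb B(1)$ if
$$\phi_j(a,v)\ge0\qquad\text{and}\qquad\psi(v)\le-G_j .$$
By (9), $a^\top c\ge-(\theta a^\top y+2\eta)+\eta$. Therefore, for $j\ge1$,
$$\phi_j(a,v)\ge0\quad\Longrightarrow\quad\phi_{j-1}\big(a,(v+c)/2\big)\ge\eta/2 .\tag{11}$$

If $a^{(i)}$ is $1$-refuted, then (10) and (11) give $\psi(s^{(i)})\le-G_0$. Every $i$ has $\psi(s^{(i)})\le\Delta$, by (8) with $s^0=0$. Let $w$ be the total weight of the $1$-refuted vectors. Then
$$-\Delta\le\psi\Big(\sum_iw_is^{(i)}\Big)\le\Delta-wG_0,$$
so $w\le2\Delta/G_0\le1/(2m)$. With probability at least $1/2$, no leaf is $1$-refuted. With probability at least $1-(2m)^{-m}$, some leaf is not $1$-refuted.

**Step 3 (Merging).** We claim that if the output of MERGE$_j(a,a')$ is $j$-refuted by some $v$, then both $a$ and $a'$ are $(j-1)$-refuted.

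Write the output as $a_\lambda$. By (11), $(v+c)/2\in D_\lambda$. Thus $D_\lambda$ is nonempty, and (10) gives $\psi(s_\lambda)\le-G_{j-1}$. If the routine stopped at an endpoint test, the sign of $\chi(s_\lambda)$ shows that $s_\lambda$ refutes both inputs at level $j-1$.

Otherwise, $\phi_{j-1}(a_\lambda,\cdot)$ and $\phi_{j-1}(a_{\lambda'},\cdot)$ differ by at most $\eta/4$ on $\mathbb B(r)$. This has two consequences. First, $(v+c)/2\in D_{\lambda'}$, so $\psi(s_{\lambda'})\le-G_{j-1}$. Second, $\phi_{j-1}(a_\lambda,s_{\lambda'})\ge0$.

Choose $s$ on the segment $[s_\lambda,s_{\lambda'}]$ with $\chi(s)=0$. Then $\psi(s)\le-G_{j-1}$, and
$$\phi_{j-1}(a,s)=\phi_{j-1}(a',s)=\phi_{j-1}(a_\lambda,s)\ge0 .$$
This proves the claim.

**Step 4 (Part a).** If some leaf is not $1$-refuted, then the root $a$ is not $j$-refuted for $j=1+\log_2m$. For $z\in\mathcal Z$, the vector $v=t(z-y)$ lies in $\mathbb B(r)$ and satisfies
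$$\psi(v)\le-tg/2=-16m^2\Delta_y\le-G_j .$$
Hence $\phi_j(a,v)<0$. Since $(2^j-1)\theta=t$, this inequality reads $a^\top z<2a^\top y+2\ell\sigma$. The total failure probability is at most $\frac12e^{-\ell/2}+(2m)^{-m}\le e^{-\ell/2}$.

**Step 5 (Part b).** Let $z^\circ$ maximize $f$ on $\mathbb B(\sigma)$. By the subgradient inequality, $f\ge f(z^\circ)$ on some halfspace containing $z^\circ$. Thus the event
$$f(y)\ge\max_{\mathbb B(\sigma)}f\tag{12}$$
has probability at least $\mathbb P(\zeta_1\ge1)>0.15$.

Suppose that (12) holds, that $y$ is as in Steps 1–4, and that no leaf is $1$-refuted. For a leaf $a$ and a point $z\in\mathcal Z$, put
$$v=\tfrac12\,t(z-y)+\tfrac12\cdot400\ell t\,(\sigma a-y).$$
Then $v\in\mathbb B(r)$. Convexity and (12) give $\psi(v)\le-tg/4\le-G_1$, so $\phi_1(a,v)<0$. Because $\|a\|=1$, this means
$$a^\top z-a^\top y+400\ell\,(\sigma-a^\top y)<\frac2{2m-1}\,(a^\top y+2\ell\sigma).$$
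This inequality is affine in $a$, so it also holds for the root. If the root has $a^\top y<\sigma/10$, it implies $a^\top z\le-360\ell\sigma+\sigma\le-300\ell\sigma$.

Probes with $g\le\epsilon$ satisfy (b) automatically. The conclusion of (b) therefore has probability at least $\frac12(0.15-e^{-2\ell}-e^{-\ell/2})\ge1/20$, where $e^{-2\ell}$ bounds $\mathbb P(\|\xi\|>M\sqrt d)$. $\square$

#### B.2.3 Lemma 3 (Volume reduction)

*Proof.* Put $h=a^\top\xi$ and $\kappa=22\ell\sigma$, and note that $M\kappa d\le1/2$. The inequality in (1) is
$$z^\top(I+\mu B)z+\mu\,b^\top z\le1+\mu M\kappa h,$$
where $B=\tfrac12(\xi a^\top+a\xi^\top)$ and $b=Ma-\kappa h\xi$. We have
$$\operatorname{tr}B=h,\qquad\|B\|_F\le M\sqrt d,\qquad\|b\|\le2M,\qquad\mu\|B\|\le1/2 .$$
Completing the square gives $(z-z^0)^\top(I+\mu B)(z-z^0)\le R^2$, with $\|z^0\|\le2\mu M$ and
$$1\le R^2\le1+\frac{\mu h}{2d}+2\mu^2M^2\le2 .$$
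This proves the claims about the center and the semi-axes.

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, twice the logarithm of the volume ratio is
$$d\log R^2-\log\det(I+\mu B)\le-\frac{\mu h}2+3dM^2\mu^2\le-\frac\mu{20}+\frac\mu{40}=-\frac\mu{40}.\qquad\square$$

#### B.2.4 Theorem 1 (Noise floor for convex costs)

*Proof.* By Appendix B.1, we may assume that $d_1\le d_2$.

**Step 1 (Idealized minimizations).** When all subspace minimizations are accurate, a run makes a moderate number of SEARCH calls, and hence at most $e^{8\ell}$ minimizations. Abandon any run that exceeds this budget. Implement each minimization by Lemma 4 with $n'=\lceil4e^{8\ell}\rceil$.

Couple the run to an idealized run in which every inaccurate answer is replaced by an exact minimizer. The two runs agree with probability at least $3/4$, and Lemma 2 applies to the idealized one.

**Step 2 (One run finds a good probe).** In the original coordinates, let $Z$ consist of the $2d$ points obtained by moving a minimizer by $\pm\Lambda^{-5}$ along a coordinate axis. Then $Z\subset\mathbb B(2\Lambda)$. By convexity and Assumption 1, every point of $Z$ has gap at most $\Lambda^{-4}(\Lambda+2)^2\le\delta\le\epsilon/2$.

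Consider a stage with $Z\subset\mathcal E$, in its own coordinates. We require three events:

- The conclusion of Lemma 2(a) holds for every probe. Each probe fails with probability at most $e^{-\ell/2}$.
- Every probe has $\xi_i^\top z\ge-M$ for all $z\in Z$. Each probe fails with probability at most $2d\,e^{-2\ell}$.
- The conclusion of Lemma 2(b) holds for at least $1/100$ of the probes. By the Azuma–Hoeffding inequality, this fails with probability at most $e^{-3\ell}$.

A run has a moderate number of probes, so the total failure probability is at most $1/4$.

Suppose that these events hold and that no probe has gap at most $\epsilon$. If the stage uses (1), then $a^\top y\ge\sigma/10$, and Lemma 2(a) gives $a^\top z\le22\ell\,a^\top y$ on $Z$. The product in (1) is then nonpositive on $Z$, so $Z\subset\mathcal E^+$. Since $a\ne0$, we also have $\|\xi\|\le M\sqrt d$, and Lemma 3 applies.

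Otherwise every probe has $a_i^\top z\le3\ell\sigma$ on $Z$, and at least $1/100$ of them have $a_i^\top z\le-300\ell\sigma$. Hence $\bar a^\top z<0$ on $Z$. In particular $\bar a\ne0$, and the central cut retains $Z$.

In both cases, $Z$ stays in the ellipsoid and the volume is multiplied by at most $e^{-\mu/80}$. But $\operatorname{conv}Z$ contains a ball of radius $\Lambda^{-5}/\sqrt d$ in the original coordinates, so this cannot happen $N$ times. Each actual run therefore produces a probe with gap at most $\epsilon$ with conditional probability at least $1/2$.

**Step 3 (Selecting the output).** All runs fail with probability at most $\Lambda^{-2}$, and the origin has gap at most $\Lambda$. The best candidate thus has expected gap at most $\epsilon+\delta$.

Two entrants with distinct $x$-components lie on the graph of a common affine policy. If their $x$-components coincide, first perturb one so slightly that, by (2), its cost changes by at most $1/\Lambda$. By Assumption 2, the expected cost of the response exceeds that of either entrant by at most $2\delta$.

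Following the best candidate through the $O(\ell)$ rounds of the tournament gives
$$\mathbb E[f(\hat z)-f^*]\le\epsilon+O(\ell\delta)=O(\ell^7d^2\delta/d_1).$$
The total number of epochs is at most $e^{18\ell}=(d\log\Lambda)^{O(1)}$. $\square$

#### B.2.5 Theorem 2 (Matching lower bound)

We hide a random direction behind radial answers, as Singer and Vondrák (2015) and Risteski and Li (2016) do for value oracles. For a unit vector $e$, an amplitude $A>0$ and $0<\gamma\le1/4$, define
$$f_e(z)=\frac A2\Big(\|z\|^2-\big(1+\gamma-\|z-e\|\big)_+^2\Big).$$
For a graph $W$, let $z_W$ be its point nearest the origin. Let $P_W$ be the orthogonal projection onto its direction space.

**Lemma 7. (Radial answers are nearly optimal).** The cost $f_e$ has minimum $f_e(e)=-A(\gamma+\gamma^2/2)$. It satisfies Assumption 1 whenever $\Lambda\ge\max\{4,A,1/(A\gamma)\}$. If the denominator below is positive, then
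$$f_e(z_W)-\min_Wf_e\le\frac A2\big(1+\gamma-\|z_W-e\|\big)_+^2\;\frac{\|P_We\|^2}{\|z_W-e\|^2-\|P_We\|^2}.\tag{13}$$

*Proof.* Expanding about $e$ gives
$$\frac{f_e(z)-f_e(e)}A=e^\top(z-e)+\int_0^{\|z-e\|}\max\{s,1+\gamma\}\,ds .$$
The right side is convex and is at least $\gamma\|z-e\|$. Also, $f_e(z)-f_e(e)\le A(1+\|z\|)^2$. These facts give the first two claims.

Put $b=(1+\gamma-\|z_W-e\|)_+$ and $\kappa=\|P_We\|/\|z_W-e\|$. For $s$ parallel to $W$, we have $s\perp z_W$. Convexity of the norm then gives $\|z_W+s-e\|\ge\|z_W-e\|-\kappa\|s\|$. Hence
$$f_e(z_W)-f_e(z_W+s)\le\frac A2\big((b+\kappa\|s\|)^2-b^2-\|s\|^2\big)\le\frac A2\cdot\frac{b^2\kappa^2}{1-\kappa^2}.\qquad\square$$

*Proof of Theorem 2.* Agent 1 answers $z_W$ whenever that answer is $\delta$-optimal, and best-responds otherwise. This agent satisfies Assumption 2. Let $C_1$ be a large absolute constant.

**Case 1: $d_2\ge C_1\log K$.** Draw $e$ uniformly from the unit sphere. Fix the helper's random seed, and consider the reference interaction in which every answer is $z_W$. Its graphs and its recommendation $\hat z$ do not depend on $e$.

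For each reference graph, choose a unit normal $n_W$ with $z_W\in\mathbb Rn_W$. Write $e$ as a normalized Gaussian vector. Its squared components along $n_W$, along $W$ and in the remaining directions are proportional to independent $\chi^2$ variables with $1$, $d_1$ and $d_2-1$ degrees of freedom.

Standard $\chi^2$ tail bounds and a union bound give an absolute constant $C_2$ with the following property. With probability at least $1/2$, every reference graph satisfies
$$(n_W^\top e)^2\le\gamma:=\frac{C_2\log K}d,\qquad\frac{\|P_We\|^2}{1-(n_W^\top e)^2-\|P_We\|^2}\le\nu:=\frac{C_2(d_1+\log K)}{d_2},$$
and also $(\hat z^\top e)^2\le\gamma\|\hat z\|^2$. Taking $C_1\ge4C_2$ ensures that $\gamma\le1/4$.

Set $A=\delta/(2\gamma^2\nu)$. Then $A=O(d^3\delta)$ and $1/(A\gamma)=O(d/\delta)$, so Assumption 1 holds.

On the event above, $\|z_W-e\|^2\ge1-(n_W^\top e)^2$, and in particular $\|z_W-e\|\ge1-\gamma$. By (13), every reference answer has error at most $2A\gamma^2\nu=\delta$. By induction, the actual interaction equals the reference interaction.

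In the same way, $\|\hat z-e\|\ge1-\gamma$, so
$$f_e(\hat z)-f_e(e)\ge A\gamma-2A\gamma^2\ge\frac{A\gamma}2=\frac{\delta\,d\,d_2}{4C_2^2\,(d_1+\log K)\log K}.$$
Now use $d_1+\log K\le3d_1\log K$. Averaging over the seed and $e$ yields a fixed $e$ with the claimed expected error.

**Case 2: $d_2<C_1\log K$.** Here $d\,d_2/d_1\le2d_2^2\le2C_1^2\log^2K$, so a lower bound of $\delta$ suffices. Fix a unit vector $e$ and consider the two costs $\delta\|z\pm e\|^2$, both of which satisfy Assumption 1. For either cost, the answer $z_W$ has error $\delta\|P_We\|^2\le\delta$. The two interactions are therefore identical. The average of the two gaps at $\hat z$ is $\delta(\|\hat z\|^2+1)\ge\delta$. $\square$

#### B.2.6 Proposition 1 (Anchored helpers)

*Proof.* Use the same agent and the cost $f_e$, with $e$ uniform, $A=\Lambda$ and
$$\gamma=\frac1K\sqrt{\frac\delta{2d\Lambda}}.$$
The hypotheses give $\gamma\le1/4$ and $A\gamma\ge1/\Lambda$, so Assumption 1 holds.

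In the reference interaction of an anchored helper, every graph passes through the origin, every answer is $0$, and $\hat z=0$. For a fixed unit vector $n$, we have $\mathbb P(|n^\top e|\le s)\le s\sqrt d$. Apply this to one unit normal of each reference graph. With probability at least $1/2$, all of these graphs satisfy
$$1-\|P_We\|^2\ge\frac1{4dK^2}.$$
By (13), the answer $0$ then has error at most $2A\gamma^2dK^2=\delta$ in every epoch. On this event, the helper recommends the origin, whose gap is
$$f_e(0)-f_e(e)=A\gamma=\frac1K\sqrt{\frac{\Lambda\delta}{2d}}.$$
Averaging over $e$ and the helper's seed completes the proof. $\square$
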